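\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\hyp}{hyp}
\DeclareMathOperator{\haus}{haus}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tos}{\rightrightarrows}

\begin{document}

\title{Sharp Stability Rates for Convex Dynamic Programming Models
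under Graphical Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cotrina, Fierro and L\'opez proved hypo-convergence of the value functions of
dynamic programming models under a hypothesis on whole feasible paths. This
paper determines when graphical convergence of the one-period constraints is
enough, and at what rate. We consider stationary models on a convex body $X$
whose constraint mapping has nonempty values and a closed convex graph.
Graphical convergence suffices for all such models if and only if $X$ is
strictly convex. For each fixed horizon $T\ge2$, a perturbation of size $\eps$
moves the set of feasible paths, in the worst case, by the order of the inverse
of $r\mapsto r\delta_X(r)$ at $\eps$, where $\delta_X$ is the modulus of
convexity. Hence no convex body of dimension at least two admits a uniform
H\"older exponent above $1/3$. On Euclidean unit balls of dimension at least
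two, the worst case is $\min\{1,(T\eps)^{1/3}\}$ up to absolute constants. On
the unit interval we also find the exact order in $T$ and $\eps$, which is a
square root with a logarithmic correction. For Lipschitz returns, the same order
in $\eps$ is sharp for the hypographs of the value functions, uniformly in the
horizon when the discount factor is fixed below one.
\end{abstract}

\section{Introduction}\label{sec:1}

Berge's maximum theorem~\cite{Be63} describes how the value and the solutions of
an optimization problem depend on a parameter. In dynamic programming the
parameter is the initial state, and the feasible set consists of the paths with
$y_{t+1}\in\Gamma(y_t)$ for $0\le t<T$. The constraint mapping $\Gamma$ is
rarely known exactly, and an error in it acts at every period.

Lignola and Morgan~\cite{LM92} studied value functions under sequential
perturbations of the data. Cotrina, Fierro and L\'opez~\cite[Theorem~3.2]{CFL26}
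showed that the value functions hypo-converge when the objectives converge
continuously and the feasible mappings converge graphically and are eventually
locally bounded. To apply this to dynamic programming, they assume
in~\cite[Theorem~4.3]{CFL26} a condition that amounts to
\begin{equation}\tag{$\mathcal C_T$}\label{eq:C}
P_T(\Gamma)\subset\liminf\nolimits_k P_T(\Gamma_k),
\end{equation}
where $P_T(\Gamma)$ is the set of feasible paths with $T$ steps. Two questions
arise. Can~\eqref{eq:C} be replaced by graphical convergence of $\Gamma_k$ to
$\Gamma$? If so, how fast do the paths and the values converge?

We answer both questions for the convex constraints that are standard in
economic dynamics (see~\cite[Chapter~4]{SL89} and~\cite{DM89}). The state space
is a convex body $X\subset\R^m$, and $\Gamma\colon X\tos X$ has nonempty values
and a closed convex graph. We impose no continuity or interiority assumption on
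$\Gamma$.

The answer to the first question is affirmative exactly when $X$ is strictly
convex. For the second, let $\omega_{X,T}(\eps)$ be the largest possible
Hausdorff distance between the path sets of two such mappings whose graphs are
within $\eps$ of each other. For every $X$ and every fixed $T\ge2$, we compute
its order in terms of the modulus of convexity of $X$. In dimension at least
two, it never vanishes faster than $\eps^{1/3}$. The dependence on $T$ is
determined up to a logarithmic factor for every $X$, and exactly for Euclidean
balls. For $T\ge2$ and $T\eps\le1$,
\[
\omega_{\mathbb B^m,T}(\eps)\asymp(T\eps)^{1/3}\quad(m\ge2),
\qquad
\omega_{[0,1],T}(\eps)\asymp
\Big(\eps+\frac{T\eps}{\log(e+1/(T\eps))}\Big)^{1/2},
\]
with absolute constants. These are worst-case rates: the mappings that realize
them depend on $T$ and $\eps$.

The closest earlier estimate known to us is due to Balashov and
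Repov\v{s}~\cite[Theorem~3.1]{BR09}. They bound the motion of the intersection
of two convex sets, one of them uniformly convex, by the inverse of the modulus
of convexity; for balls this gives the exponent $1/2$. The set $P_T(\Gamma)$ is
an intersection of cylinders, none of which is uniformly convex, and its rate
turns out to be different. McLinden and Bergstrom~\cite{MB81} obtain convergence
of intersections of convex sets under interiority conditions, and
Royset~\cite[Theorem~3.5]{Ro20} estimates images under Lipschitz multifunctions.
Keehan and Royset~\cite{KR25} give conditions for epi-convergence in stochastic
dynamic programs. Convergence of path sets is studied qualitatively in the
theory of inverse limits~\cite{BCMM10}. Our problem is also one of shadowing,
treated in~\cite{PR08} for set-valued contractions and in~\cite{Ti15} for
diffeomorphisms on finite time intervals. Our upper bounds use Robinson's
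idea~\cite{Ro75} of removing a constraint violation by averaging with a strictly
feasible point.

Section~\ref{sec:2} introduces the moduli that we compare. Section~\ref{sec:3}
contains the bounds for feasible paths and the examples showing that they are
sharp. Section~\ref{sec:4} turns to value functions, and Section~\ref{sec:5}
concludes.

\section{Notation and preliminaries}\label{sec:2}

We write $|\cdot|$ for the Euclidean norm of $\R^m$ and $\mathbb B^m$ for its
closed unit ball. Products of Euclidean spaces carry the maximum of the norms of
their factors, and $\haus$ is the corresponding Hausdorff distance. We put
$j_+=\max\{j,0\}$. The relation $f\asymp g$ means that $f/g$ lies between two
positive absolute constants.

\begin{quote}
{\sc Assumption:} Throughout, $X\subset\R^m$ is a convex body, that is, a
compact convex set with nonempty interior, and $D:=\diam X$. The class $\G(X)$
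consists of all nonempty-valued $\Gamma\colon X\tos X$ with closed convex graph.
\end{quote}

The body $X$ is strictly convex if $\partial X$ contains no nondegenerate
segment. Since $X$ is compact, graphical convergence
$\Gamma_k\stackrel{g}{\to}\Gamma$ in $\G(X)$ means that
$\haus(\gph\Gamma_k,\gph\Gamma)\to0$ (see~\cite[Chapters~4--5]{RW09}).

We first recall Polyak's modulus of convexity~\cite{Po66} (see
also~\cite{BR09}) and derive from it the function that will give our rates.

\begin{definition}
For $r\in[0,D]$ and $\eps>0$, let
\begin{align*}
\delta_X(r)&:=\min\big\{\dist\big(\tfrac{a+a'}2,\partial X\big)\colon
a,a'\in X,\ |a-a'|\ge r\big\},\\
\Omega_X(\eps)&:=\max\{r\in[0,D]\colon r\,\delta_X(r)\le D\eps\}.
\end{align*}
\end{definition}

Both extrema are attained by compactness, and both functions are nondecreasing.
For uniformly convex sets, part~$(a)$ below and a quadratic bound like the one
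behind part~$(d)$ appear in~\cite[Lemma~2.1, Corollary~2.3]{BR09}.

\begin{proposition}\label{prop:modulus}
\begin{description}
\item[$(a)$] $\delta_X(\lambda r)\le\lambda\delta_X(r)$ for $\lambda\in[0,1]$.
\item[$(b)$] $\Omega_X(\eps)\ge\min\{D,2\eps\}$, and
$\Omega_X(\lambda\eps)\le\sqrt\lambda\,\Omega_X(\eps)$ for $\lambda\ge1$.
\item[$(c)$] $\Omega_X(\eps)\to0$ as $\eps\to0$ iff $X$ is strictly convex.
\item[$(d)$] If $m\ge2$, then $\Omega_X(\eps)\ge\min\{D,(D^2\eps/4)^{1/3}\}$.
\end{description}
\end{proposition}

\begin{proof}
$(a)$ Take a minimizing pair and apply the homothety of ratio $\lambda$ centered
at a boundary point nearest to its midpoint.

$(b)$ The first inequality follows from $\delta_X\le D/2$ and the second
from~$(a)$.

$(c)$ Both conditions say that $\delta_X(r)>0$ for all $r>0$.

$(d)$ In a plane through a diameter of $X$, choose orthonormal coordinates in
which this diameter is $[0,D]\times\{0\}$. The function
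$f(x):=\max\{s\colon(x,s)\in X\}$ is concave, maps $[0,D]$ into $[0,D]$, and has
its graph in $\partial X$. Hence, for $r>0$,
\[
f(x)-\tfrac12\big(f(x-r/2)+f(x+r/2)\big)\ge\delta_X(r)
\]
whenever the terms are defined. So $j\mapsto f(D/2+jr/2)+j^2\delta_X(r)$ is a
concave sequence for $|j|\le\lfloor D/r\rfloor$. Comparing its middle term with
its end terms gives
$D\ge\lfloor D/r\rfloor^2\delta_X(r)\ge D^2\delta_X(r)/(4r^2)$. Thus
$r\delta_X(r)\le4r^3/D$, which proves the claim.
\end{proof}

\begin{example}\label{ex:moduli}
For $X=[0,1]$ we have $\delta_X(r)=r/2$ and
$\Omega_X(\eps)=\min\{1,\sqrt{2\eps}\}$. For $X=\mathbb B^m$ with $m\ge2$ we
have $\delta_X(r)=1-\sqrt{1-r^2/4}\ge r^2/8$, so
$\Omega_X(\eps)\le(16\eps)^{1/3}$.
\end{example}

We use two kinds of approximately feasible paths.

\begin{definition}
Let $\Gamma\in\G(X)$, $T\in\nn$ and $\eps>0$.
\begin{itemize}
\item A path of length $T$ is a sequence $(y_0,\dots,y_T)$ with
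$(y_t,y_{t+1})\in\gph\Gamma$ for all $t<T$. These sequences form the set
$P_T(\Gamma)$.
\item An $\eps$-path is a sequence $(y_0,\dots,y_T)$ in $X$ with
$\dist((y_t,y_{t+1}),\gph\Gamma)\le\eps$ for all $t<T$.
\item A broken path is an element $\pi=((a_t,b_{t+1}))_{0\le t<T}$ of
$(\gph\Gamma)^T$. Its jump at time $t\in\{1,\dots,T-1\}$ is
$J_t(\pi):=a_t-b_t$.
\end{itemize}
Paths and $\eps$-paths of infinite length are defined in the same way. The
stability modulus of $X$ is
\[
\omega_{X,T}(\eps):=\sup\big\{\haus(P_T(\Gamma),P_T(\Gamma'))\colon
\Gamma,\Gamma'\in\G(X),\ \haus(\gph\Gamma,\gph\Gamma')\le\eps\big\}.
\]
\end{definition}

Broken paths form a convex set on which the jumps are linear, and those without
jumps are identified with paths. Every $\eps$-path is within $\eps$ of a broken
path whose jumps have norm at most $2\eps$. Since $\Gamma$ is nonempty-valued,
any of these objects can be prolonged without further jumps.

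\begin{proposition}\label{prop:shadow}
The number $\omega_{X,T}(\eps)$ is the supremum of $\dist(y,P_T(\Gamma))$ over
all $\Gamma\in\G(X)$ and all $\eps$-paths $y$ of $\Gamma$ of length $T$. In
particular, it is nondecreasing in $T$ and in $\eps$.
\end{proposition}

\begin{proof}
If two graphs are within $\eps$, every path of one mapping is an $\eps$-path of
the other. Conversely, let $y$ be an $\eps$-path of $\Gamma$. The convex hull of
$\gph\Gamma$ and the pairs $(y_t,y_{t+1})$ is the graph of some
$\Gamma'\in\G(X)$. It is within $\eps$ of $\gph\Gamma$, and $y\in P_T(\Gamma')$.
\end{proof}

Finally, the reachable sets of $\Gamma$ are $R_0:=X$ and $R_{t+1}:=\Gamma(R_t)$.
They are nonempty, compact and convex, and $R_{t+1}\subset R_t$. Their depths
satisfy
\begin{equation}\label{eq:depth}
\eta_t:=\max_{y\in R_t}\dist(y,\partial X)\ge\delta_X(\diam R_t).
\end{equation}

\section{Main results}\label{sec:3}

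We begin with the upper bounds. Jumps are cheap to remove while the reachable
sets are deep, and they can be ignored once the reachable sets are small.
By~\eqref{eq:depth}, in a strictly convex body one of these situations always
occurs.

\begin{proposition}\label{prop:repair}
Let $\Gamma\in\G(X)$ and let $\tau\ge1$ be an integer.
\begin{description}
\item[$(a)$] Suppose that $\eta_{\tau-1}>0$. Let $\pi$ be a broken path of
length at least $\tau$ with jumps of norm at most $2\eps$. Then there is a
broken path $\pi'$ with jumps of norm at most $2\eps$, with no jumps before time
$\tau$, and at distance at most $2D\eps\sum_{t=1}^{\tau-1}\eta_t^{-1}$ from
$\pi$.
\item[$(b)$] Suppose that every $\eps$-path of length $\tau$ is within $E$ of
$P_\tau(\Gamma)$. Then for every longer $\eps$-path $y$, finite or infinite,
there is a path $z$ with $|z_t-y_t|\le E$ for $t\le\tau$ and
$|z_t-y_t|\le E+\diam R_\tau$ for $t>\tau$.
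\end{description}
\end{proposition}

\begin{proof}
$(a)$ For $1\le t<\tau$, put $\theta_t:=2\eps/\eta_t$ and define a broken path
$\pi^t$ as follows. It follows a path that arrives at time $t$ at a point at
distance $\eta_t$ from $\partial X$. There it jumps by $-J_t(\pi)/\theta_t$,
which has norm at most $\eta_t$, and then it continues without jumps. The convex
combination $\pi':=(\pi+\sum_t\theta_t\pi^t)/(1+\sum_t\theta_t)$ has the
required properties.

$(b)$ Approximate $(y_0,\dots,y_\tau)$ by a path and prolong this path
arbitrarily. For $t>\tau$ we have $z_t\in R_t\subset R_\tau$. The hypothesis,
applied to $(y_{t-\tau},\dots,y_t)$, gives $\dist(y_t,R_\tau)\le E$.
\end{proof}

The next estimate carries a discount factor, for use in Section~\ref{sec:4}.

\begin{proposition}\label{prop:upper}
Let $T\in\nn\cup\{\infty\}$ and $\beta\in(0,1]$ satisfy
$B:=\sum_{0\le t<T}\beta^t<\infty$, and let $r>\Omega_X(B\eps)$. For every
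$\eps$-path $y$ of length $T$ of a mapping $\Gamma\in\G(X)$, there are an
integer $\tau\le T$ and a path $z$ such that
\[
|z_t-y_t|\le3r\ \ (t\le\tau),\qquad |z_t-y_t|\le3r+\beta^{-\tau}r\ \ (t>\tau).
\]
\end{proposition}

\begin{proof}
If $r\ge D$, any path will do. Otherwise $\delta_X(r)>DB\eps/r$, and $\eps\le r$
by Proposition~\ref{prop:modulus}$(b)$. Let $\tau$ be the first $t\ge1$ with
$\diam R_t\le\beta^{-t}r$, or $\tau=T$ if there is none before $T$. This number
is finite, because $T=\infty$ forces $\beta<1$. For $1\le t<\tau$,
inequality~\eqref{eq:depth} and Proposition~\ref{prop:modulus}$(a)$ give
$\eta_t\ge\delta_X(\beta^{-t}r)\ge\beta^{-t}\delta_X(r)$. By
Proposition~\ref{prop:repair}$(a)$, every $\eps$-path of length $\tau$ is within
$\eps+2D\eps B/\delta_X(r)\le3r$ of a path. If $\tau<T$, we finish with
Proposition~\ref{prop:repair}$(b)$.
\end{proof}

In the rest of this section $T\ge2$ is finite, and we write
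\begin{equation}\label{eq:LN}
L:=\log\Big(e+\frac D{T\eps}\Big),\qquad N:=\max\{1,T/L\}\in[1,T].
\end{equation}

\begin{theorem}\label{th:general}
For every convex body $X$, every $T\ge2$ and every $\eps>0$,
\[
\tfrac1{96}\,\Omega_X(N\eps)\le\omega_{X,T}(\eps)\le4\,\Omega_X(T\eps).
\]
The lower bound is realized by continuous mappings $\Gamma,\Gamma'\in\G(X)$ such
that $\haus(\Gamma(y),\Gamma'(y))\le\eps$ for every $y\in X$.
\end{theorem}

\begin{proof}
The upper bound follows from Propositions~\ref{prop:shadow}
and~\ref{prop:upper} with $\beta=1$. For the lower bound, we map $X$ into a long
segment close to $\partial X$ and let the distance to a supporting hyperplane
control the next move.

\emph{Step 1: the segment.} Put $r:=\Omega_X(N\eps)/2$ and $x:=r/D$. Move a pair
that attains $\delta_X(2r)$ slightly into the interior of $X$. This gives
interior points $a,a'$ with $|a-a'|\ge r$ whose midpoint $c$ satisfies
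\[
0<\delta_0:=\dist(c,\partial X)\le N\eps/x.
\]
Let $n\in\partial X$ be nearest to $c$, and put $\nu:=(c-n)/\delta_0$ and
$p(y):=\langle\nu,y-n\rangle$. A hyperplane supporting $X$ at $n$ also supports
the ball $c+\delta_0\mathbb B^m\subset X$. Hence $p\ge0$ on $X$, and $p>0$ in
its interior. Since $p(a)+p(a')=2\delta_0$, after possibly exchanging $a$ and
$a'$ we have
\[
\ell:=|a-n|\ge r/2,\qquad0<p(a)\le2\delta_0.
\]
The point $n':=n+\min\{\eps,2\delta_0\}\nu$ lies in the ball above, and
\begin{equation}\label{eq:kappa}
\kappa:=\frac{p(n')}{p(a)}\ge\min\Big\{\frac\eps{2\delta_0},1\Big\}
\ge\frac x{2N}.
\end{equation}

\emph{Step 2: the mappings.} Let $\bar y,\hat y$ be the endpoints of a diameter
of $X$. The function $q(y):=\langle y-\bar y,\hat y-\bar y\rangle/D^2$ maps $X$
into $[0,1]$. Exchanging the endpoints replaces $q$ by $1-q$, so we may assume
that $q(n')\ge1/2$. Put $\rho:=x^{-1/(T-1)}>1$ and
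\begin{gather*}
g(y):=\min\{1/12,\ q(y),\ \rho\,p(y)/p(a)\},\\
\Gamma(y):=\{(1-s)n+sa\colon0\le s\le g(y)\},\qquad
\Gamma'(y):=\{(1-s)n'+sa\colon0\le s\le g(y)\}.
\end{gather*}
The function $g$ is nonnegative, concave and continuous. Thus both mappings are
continuous and belong to $\G(X)$, and their values are within $|n-n'|\le\eps$.

\emph{Step 3: the paths.} For a path $z$ of $\Gamma$ and $t\ge1$, write
$z_t=(1-s_t)n+s_ta$. Then $s_1\le q(z_0)$ and $s_{t+1}\le\rho s_t$, so
\begin{equation}\label{eq:true}
s_t\le q(z_0)/x\le|z_0-\bar y|/r\qquad(1\le t\le T).
\end{equation}
Let $y$ be the path of $\Gamma'$ with $y_0=\bar y$ and
$y_t=(1-s'_t)n'+s'_ta$, where $s'_t:=g(y_{t-1})$. For $t\ge1$ we have
$q(y_t)\ge11/24$, and hence
$s'_{t+1}\ge\min\{\frac1{12},\rho(s'_t+\frac{11}{12}\kappa)\}$. By induction,
\[
s'_T\ge\min\Big\{\frac1{12},\frac{11\kappa S}{12x}\Big\},\qquad
S:=x\sum_{j=1}^{T-1}\rho^j=\sum_{j=0}^{T-2}x^{j/(T-1)}.
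\]
Proposition~\ref{prop:modulus}$(b)$ gives $x\ge\min\{1/2,N\eps/D\}$, so
$\log(1/x)\le L+\log L\le2L-1$. Therefore
\[
S\ge(T-1)\int_0^1x^u\,du\ge\frac{T-1}{1+\log(1/x)}\ge\frac T{4L}.
\]
Also $S\ge1$, so $S\ge N/4$. By~\eqref{eq:kappa},
$11\kappa S/(12x)\ge11/96>1/12$, and thus $s'_T=1/12$.

The unit vector $d:=(a-n)/\ell$ satisfies $\langle d,n'-n\rangle\ge0$. If
$|z_0-\bar y|\le r/24$, then~\eqref{eq:true} yields
$\langle d,y_T-z_T\rangle\ge\ell(s'_T-s_T)\ge\ell/24\ge r/48$. Hence
$\dist(y,P_T(\Gamma))\ge r/48$.
\end{proof}

Combining the theorem with Proposition~\ref{prop:modulus} gives the exact order
at every fixed horizon.

\begin{corollary}\label{cor:fixed}
Let $T\ge2$. Then
\begin{description}
\item[$(a)$] $\frac1{96}\Omega_X(\eps)\le\omega_{X,T}(\eps)\le
4\sqrt T\,\Omega_X(\eps)$.
\item[$(b)$] $\omega_{X,T}(\eps)\to0$ as $\eps\to0$ iff $X$ is strictly convex.
\item[$(c)$] If $m\ge2$, then
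$\omega_{X,T}(\eps)\ge\frac1{96}\min\{D,(D^2\eps/4)^{1/3}\}$.
\end{description}
\end{corollary}

Apart from constants, the two bounds in Theorem~\ref{th:general} differ by a
factor of at most $\sqrt L$. We now show that each is the true order for some
body, starting with the upper one.

In the preceding example, errors are accumulated and amplified near the same
boundary point, so only about $N$ of them matter. On a circle we can separate
the two processes. The state travels along an arc, collects errors on its first
half, and amplifies their sum on its second half. The following inequality makes
both regimes compatible with a single convex graph.

\begin{proposition}\label{prop:quartic}
Let $w_j=w_0+\lambda j_+^4$ for $j\in\mathbb Z$, where $w_0,\lambda>0$. Let
$M\ge1$ and $c_j:=w_{j+1}/w_j+1/M$. Then, for all integers $s$ and $t$ with
$t\ge0$,
\[
w_{t+1}-c_sw_t\le39\lambda M(s-t)^2.
\]
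\end{proposition}

\begin{proof}
Put $\Delta_j:=w_{j+1}-w_j\ge0$ and $Q:=\Delta_t-\Delta_sw_t/w_s$. The left-hand
side equals $Q-w_t/M$. If $s\le t$, then $w_t\ge w_s$, and
$\Delta_j-\Delta_{j-1}\le\lambda(12t^2+2)$ for $j\le t$. Hence
\[
Q\le\Delta_t-\Delta_s\le\lambda(12t^2+2)(t-s).
\]
If $s>t$, then $w_t/w_s\ge t^4/s^4$ and $\Delta_s\ge4\lambda s^3$. Hence
\[
Q\le\lambda\big(4t^3(s-t)/s+6t^2+4t+1\big)\le\lambda(10t^2+4t+1)(s-t).
\]
In both cases $Q\le\lambda(12t^2+3)|s-t|$. It remains to use
$12t^2|s-t|\le t^4/M+36M(s-t)^2$, $3|s-t|\le3M(s-t)^2$ and $\lambda t^4\le w_t$.
\end{proof}

\begin{theorem}\label{th:ball}
For all $m\ge2$, $T\ge2$ and $\eps>0$,
\[
\omega_{\mathbb B^m,T}(\eps)\asymp\min\{1,(T\eps)^{1/3}\}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{th:general} and
Example~\ref{ex:moduli}. For $T\le3$, the lower bound follows from
Corollary~\ref{cor:fixed}$(c)$. So let $T\ge4$ and
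$M:=\lfloor T/2\rfloor-1\ge T/5$. After decreasing $\eps$ if necessary, we may
assume that $\theta:=(M\eps)^{1/3}\le1/4$. By Proposition~\ref{prop:shadow}, it
suffices to find a mapping with an $\eps$-path of length $2M+2$ at distance at
least $\theta/30000$ from every path. We work in the unit disc $X$ of
$\mathbb C$. For $m>2$, one precomposes the mapping with the orthogonal
projection onto a coordinate plane.

\emph{Step 1: the mapping.} Take $w_j$ and $c_j$ from
Proposition~\ref{prop:quartic}, with $w_0:=\theta^3=M\eps$ and
$\lambda:=\theta^2/(120M^4)$. Then
\[
c_j\ge1+1/M,\qquad\theta^2/120\le w_M\le\theta^2,\qquad w_{M+1}\le16w_M.
\]
Put $\alpha:=\theta/M$, $n_j:=e^{\ii j\alpha}$ and
$p_j(y):=1-\langle n_j,y\rangle$. Let $\Gamma(y)$ consist of all $y'\in X$ such
that
\begin{align}
p_{-M}(y')&\le20\theta^2(1+\operatorname{Re}y),\label{eq:entry}\\
p_{s+1}(y')&\le c_s\,p_s(y)\qquad(s=-M,\dots,M).\label{eq:track}
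\end{align}
Its graph is closed and convex. On the set
\[
A:=\{(1-w)e^{\ii\varphi}\colon0\le w\le\theta^2,\ |\varphi|\le5\theta\}
\]
we have $\operatorname{Re}y\ge0$ and $p_{-M}(y)\le\theta^2+(6\theta)^2/2$.
Hence~\eqref{eq:entry} holds whenever $y,y'\in A$. Moreover,~\eqref{eq:track}
holds whenever $y'=e^{\ii\alpha}y$.

To see that $\Gamma$ is nonempty-valued, it is enough by convexity to consider
$y=e^{\ii\varphi}$ with $|\varphi|\le\pi$. If $|\varphi|\le4\theta$, then
$e^{\ii\alpha}y\in\Gamma(y)$ by the above. If $|\varphi|>4\theta$, then
$n_{-M}\in\Gamma(y)$. Indeed,~\eqref{eq:entry} is trivial, the angle between
$n_{-M}$ and $n_{s+1}$ is at most $3\theta$, and the angle between $y$ and $n_s$
is at least $3\theta$. Thus $\Gamma\in\G(X)$.

\emph{Step 2: the $\eps$-path.} Define $\phi\in(0,\pi/2)$ by $\cos\phi=1-w_M$.
Since $1-\cos x\ge x^2/3$ for $|x|\le2$, we have $\phi\le2\theta$. Consider the
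sequence $(-1,y_{-M},\dots,y_{M+1})$, where
\[
y_t:=\begin{cases}
(1-(t+M)\eps)\,n_t,&-M\le t\le0;\\
(1-w_t)\,n_t,&0\le t\le M;\\
e^{-\ii\phi}n_{M+1},&t=M+1.
\end{cases}
\]
All the points $y_t$ lie in $A$, and $y_{-M}=n_{-M}\in\Gamma(-1)$. For $t<0$,
the point $y_{t+1}$ is at distance $\eps$ from
$e^{\ii\alpha}y_t\in\Gamma(y_t)$. For $t\ge0$, we check that
$y_{t+1}\in\Gamma(y_t)$ by verifying~\eqref{eq:track}.

Let $0\le t<M$ and $x:=(s-t)\alpha$, so that $|x|\le1/2$. Then
$p_s(y_t)=1-\cos x+w_t\cos x$ and $p_{s+1}(y_{t+1})=1-\cos x+w_{t+1}\cos x$. By
Proposition~\ref{prop:quartic},
\[
c_sp_s(y_t)-p_{s+1}(y_{t+1})=(c_s-1)(1-\cos x)-(w_{t+1}-c_sw_t)\cos x
\ge\frac{x^2}{3M}-\frac{39x^2}{120M}\ge0.
\]
For $t=M$, put $x:=(M-s)\alpha\in[0,1/2]$. Then
\[
p_{s+1}(y_{M+1})=1-\cos(x-\phi)\le1-\cos x\cos\phi=p_s(y_M).
\]
So the sequence is an $\eps$-path.

\emph{Step 3: the distance to the paths.} Let $(\bar z,z_{-M},\dots,z_{M+1})$ be
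a path of $\Gamma$ with $|\bar z+1|\le\theta/30000$. We have
\[
\prod_{s=-M}^Mc_s\le\Big(1+\frac1M\Big)^{2M+1}\frac{w_{M+1}}{w_0}
\le\frac{336\,w_M}{\theta^3}.
\]
Using~\eqref{eq:entry} and then~\eqref{eq:track} successively for
$s=-M,\dots,M$, we obtain
\[
p_{M+1}(z_{M+1})\le6720\,w_M|\bar z+1|/\theta\le w_M/4.
\]
As $|z-n_j|^2\le2p_j(z)$ on $X$, it follows that
$|z_{M+1}-n_{M+1}|\le\sqrt{w_M/2}$. On the other hand,
$|y_{M+1}-n_{M+1}|=\sqrt{2w_M}$. Hence
$|z_{M+1}-y_{M+1}|\ge\sqrt{w_M/2}\ge\theta/16$.
\end{proof}

An interval has no boundary arc to travel along. There the lower bound of
Theorem~\ref{th:general} is the true order.

\begin{theorem}\label{th:interval}
For all $T\ge2$ and $\eps>0$, with $N$ as in~\eqref{eq:LN},
\[
\omega_{[0,1],T}(\eps)\asymp\min\{1,\sqrt{N\eps}\}.
\]
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{th:general} and
Example~\ref{ex:moduli}. For the upper bound, put $u:=T\eps$, $r:=\sqrt{N\eps}$
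and $H:=u^{3/4}$. We have $u/L\le r^2\le u$ and $L=\log(e+1/u)$. So there is an
absolute constant $u_0>0$ such that $u\le u_0$ implies
\begin{equation}\label{eq:small}
12Lr\le1,\qquad24L^2u\le H,\qquad e^{L/5}(2H+2u)\le r.
\end{equation}
If $u>u_0$, then $N\asymp T$ and Theorem~\ref{th:general} applies. We therefore
assume~\eqref{eq:small}, fix $\Gamma\in\G([0,1])$, and show that every
$\eps$-path is within $16r$ of a path.

\emph{Step 1: reductions.} Let $\sigma$ be the first $t\ge1$ with $\eta_t\le r$,
or $\sigma=T$ if there is none before $T$. If $\sigma<T$, then
$\diam R_\sigma\le r$. By Proposition~\ref{prop:repair}$(b)$ and $\eps\le r$, it
suffices to find a path within $14r$ of a given broken path
$\pi=((a_t,b_{t+1}))$ of length $\sigma$ with jumps of size at most $2\eps$.

Let $\tau$ be the first $t\ge1$ with $\eta_t\le Lr$, or $\tau=\sigma$ if there
is none before $\sigma$. Proposition~\ref{prop:repair}$(a)$ removes the jumps
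before $\tau$ at a cost of at most $2u/(Lr)\le2r$. We keep the name $\pi$ for
the result and look for a path within $12r$ of it. We may assume that
$\tau<\sigma$ and, after a reflection, that $R_\tau\subset[0,Lr]$. Then
$\eta_t=\max R_t$ for $t\ge\tau$, and $b_\tau\in R_\tau$.

\emph{Step 2: growth estimates.} The function $h(y):=\max\Gamma(y)$ is concave
and nonnegative on $[0,1]$. So $h(y)/y$ is nonincreasing and $h(y)/(1-y)$ is
nondecreasing. For $\xi\in(0,1/2]$ and $y\in[0,1/2]$, this gives
\begin{equation}\label{eq:concave}
\frac{h(\xi)}\xi\min\{y,\xi/2\}\le h(y)\le\frac{h(\xi)}\xi\max\{y,2\xi\}.
\end{equation}
First take $\xi=\eta_\tau$. Then $h(\xi)\le\xi$, so $h(y)\le\max\{y,2Lr\}$.
Consequently, if a broken path arrives in $[0,Lr]$ at time $\tau$ and then has
jumps of size at most $2L\eps$, all its later states are at most
\begin{equation}\label{eq:ceiling}
2Lr+2Lu\le3Lr\le1/4.
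\end{equation}
Next take $\xi=H$ and put $\gamma:=h(H)/H$. For $\tau\le t<\sigma$ we have
$\eta_t>r\ge2H$, so $\eta_{t+1}\le\gamma\eta_t$. Thus
$r<\eta_t\le\gamma^{t-\tau}Lr$, and
\begin{equation}\label{eq:gamma}
\gamma^{t-\tau}\ge1/L\qquad(\tau\le t<\sigma).
\end{equation}

\emph{Step 3: the case $\gamma\le1+1/(5N)$ and $b_\tau\le H$.}
By~\eqref{eq:concave} with $\xi=H$, every continuation from $b_\tau$ with jumps
of size at most $2\eps$ stays below
\[
\big(1+\tfrac1{5N}\big)^T(2H+2u)\le e^{L/5}(2H+2u)\le r.
\]
This applies both to $\pi$ and to any continuation without jumps. The latter
gives a path within $r$ of $\pi$.

\emph{Step 4: the remaining cases.} We construct a broken path $\pi^*$ whose
jumps are $-LJ_t(\pi)$. Let $\zeta$ be a path with $\zeta_\tau=\eta_\tau$. Up to
the arrival at time $\tau$, let $\pi^*:=(1-12Lr)\pi+12Lr\,\zeta$. Then
$\max\{b_\tau,12Lr^2\}\le b^*_\tau\le Lr$. For $\tau\le t<\sigma$, put
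\[
a^*_t:=b^*_t-LJ_t(\pi),\qquad b^*_{t+1}:=h(a^*_t).
\]
In view of~\eqref{eq:ceiling}, this is well defined as long as $a^*_t\ge0$. We
check this with the left inequality in~\eqref{eq:concave} for $\xi=H$.

Suppose that $\gamma>1+1/(5N)$, and let $\underline b:=12LN\eps=12Lr^2\le H/2$.
If $b^*_t\ge\underline b$, which holds for $t=\tau$, then
\[
a^*_t\ge\big(1-\tfrac1{6N}\big)\underline b\ge0,\qquad
b^*_{t+1}\ge\big(1+\tfrac1{5N}\big)\big(1-\tfrac1{6N}\big)\underline b
\ge\underline b.
\]

Suppose instead that $b_\tau>H$, and let $\gamma_1:=\min\{\gamma,1\}$. We claim
that $b^*_t\ge\gamma_1^{t-\tau}H/2-2L\eps(t-\tau)$. This holds for $t=\tau$. If
it holds for some $t<\sigma$, then
\[
a^*_t\ge\gamma_1^{t-\tau}H/2-2L\eps(t+1-\tau)\ge\frac H{2L}-2Lu\ge0
\]
by~\eqref{eq:gamma} and~\eqref{eq:small}. The first lower bound here is at most
$H/2$, so~\eqref{eq:concave} gives the claim for $t+1$.

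In both cases $\pi^*$ exists. It is within $12Lr$ of $\pi$, by its definition up
to time $\tau$ and by~\eqref{eq:ceiling} afterwards. Hence $(L\pi+\pi^*)/(L+1)$
is a path within $12r$ of $\pi$.
\end{proof}

\begin{remark}
Three comments delimit these results.
\begin{enumerate}
\item The rates are uniform over $\G(X)$. For a single $\Gamma$ with
$\eta_{T-1}>0$, Proposition~\ref{prop:repair}$(a)$ approximates $\eps$-paths
with an error linear in $\eps$, but the constant depends on $\Gamma$.
\item The constraint must be the same in all periods. On $[0,1]$, use the
constraint $\{0\}$ in the first period and $[0,\min\{1,ky\}]$ in the second. All
paths end at $0$, although the second constraint converges graphically to the
constant mapping $[0,1]$.
\item Every exponent in $(0,1/3]$ occurs. For $m\ge2$ and $2\le p<\infty$, the
unit ball of $\ell_p^m$ has modulus of convexity of order $r^p$~\cite{Ha56}. By
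Corollary~\ref{cor:fixed}$(a)$, its optimal exponent is $1/(p+1)$.
\end{enumerate}
\end{remark}

\section{Applications}\label{sec:4}

Let $\Gamma\in\G(X)$, let $v\colon X\times X\to\R$ be a continuous return
function, and let $\beta\in(0,1]$. The value function for the horizon $T$ is
\[
\mu(y):=\max\Big\{\sum_{0\le t<T}\beta^tv(y_t,y_{t+1})\colon
(y_t)\in P_T(\Gamma),\ y_0=y\Big\}.
\]
We denote by $\Lambda(y)$ the set of optimal plans $(y_t)_{t\ge1}$, and put
$\hyp\mu:=\{(y,s)\in X\times\R\colon s\le\mu(y)\}$ and
$B:=\sum_{0\le t<T}\beta^t$. The data $(\Gamma_k,v^k)$ define $\mu^k$ and
$\Lambda^k$, and the data $(\Gamma',v')$ define $\mu'$. Hypo-convergence
$\mu^k\stackrel{h}{\to}\mu$ is Painlev\'e--Kuratowski convergence of the
hypographs.

\subsection{Stability of finite-horizon dynamic programming models}

We characterize the state spaces on which hypothesis~\eqref{eq:C} is
superfluous.

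\begin{theorem}\label{th:dichotomy}
The following assertions about a convex body $X$ are equivalent.
\begin{description}
\item[$(a)$] $X$ is strictly convex.
\item[$(b)$] If $\Gamma_k\stackrel{g}{\to}\Gamma$ in $\G(X)$, then~\eqref{eq:C}
holds for every $T\in\nn$.
\item[$(c)$] If $\Gamma_k\stackrel{g}{\to}\Gamma$ in $\G(X)$ and the continuous
returns $v^k$ converge uniformly to $v$, then $\mu^k\stackrel{h}{\to}\mu$ for
every $T\in\nn$ and $\beta\in(0,1]$.
\end{description}
When they hold, for data as in~$(c)$ and every $y\in X$ there are $y^k\to y$
with $\mu^k(y^k)\to\mu(y)$ and $\limsup_k\Lambda^k(y^k)\subset\Lambda(y)$.
\end{theorem}

\begin{proof}
$(a)\Rightarrow(b)$ This is trivial for $T=1$, and follows from
Corollary~\ref{cor:fixed}$(b)$ for $T\ge2$.

$(b)\Rightarrow(c)$ We argue as in~\cite[Theorem~3.2]{CFL26}. Cluster points of
paths of the mappings $\Gamma_k$ are paths of $\Gamma$. By compactness,
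$\limsup_k\mu^k(y^k)\le\mu(y)$ whenever $y^k\to y$. Applying~\eqref{eq:C} to an
optimal path from $y$ gives $y^k\to y$ with $\liminf_k\mu^k(y^k)\ge\mu(y)$.
These two properties are hypo-convergence. Along the latter sequence, every
cluster point of optimal paths has value $\mu(y)$, which proves the last
assertion.

$(c)\Rightarrow(a)$ Suppose that $\partial X$ contains a segment $[n,a]$ with
$a\ne n$. A supporting hyperplane at its midpoint gives an affine function $p$
that is nonnegative on $X$, zero on $[n,a]$ and positive in the interior of $X$.
The mappings
\[
\Gamma_k(y):=\{(1-s)n+sa\colon0\le s\le\min\{1,kp(y)\}\}
\]
belong to $\G(X)$ and converge graphically to $\Gamma\equiv[n,a]$. Every path of
$\Gamma_k$ has $y_t=n$ for $t\ge2$. Take $T\ge2$ and
$v^k(y,y')=v(y,y')=\langle a-n,y'-n\rangle/|a-n|^2$. Then $\mu^k\le1$, whereas
$\mu\equiv B>1$.
\end{proof}

\begin{remark}
The mappings in~\cite[Theorem~4.3]{CFL26} are defined on all of $\R^m$. Extended
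by the value $\{n\}$ outside $X$, the last example satisfies every hypothesis of
that theorem except~\eqref{eq:C}. On $X=[0,1]^2$ it can be taken as
$\Gamma_k(\xi_1,\xi_2)=\{0\}\times[0,\min\{1,k\xi_1\}]$. So monotonicity and
free disposal do not restore stability.
\end{remark}

\subsection{Rates of convergence for value functions}

The modulus $\Omega_X$ also governs the hypographs. With discounting, the
horizon may be infinite.

\begin{theorem}\label{th:value}
Let $2\le T\le\infty$ and $\beta\in(0,1]$ satisfy $B<\infty$, and let $\eps>0$.
\begin{description}
\item[$(a)$] If the graphs of $\Gamma,\Gamma'\in\G(X)$ are within $\eps$, $v$ is
$1$-Lipschitz and $v'$ is continuous, then
\[
\haus(\hyp\mu,\hyp\mu')\le4B\,\Omega_X(B\eps)+B\|v-v'\|_\infty.
\]
\item[$(b)$] There are continuous $\Gamma,\Gamma'\in\G(X)$ whose graphs are
within $\eps$, and an affine $1$-Lipschitz return $v=v'$, such that
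\[
\haus(\hyp\mu,\hyp\mu')\ge\tfrac\beta{96}\,\Omega_X(\eps).
\]
\end{description}
\end{theorem}

\begin{proof}
$(a)$ Replacing $v'$ by $v$ changes $\mu'$ by at most $B\|v-v'\|_\infty$, so we
assume that $v'=v$. An optimal path $y$ of $\Gamma'$ from $y_0$ is an
$\eps$-path of $\Gamma$. For $r>\Omega_X(B\eps)$, take $z$ and $\tau$ from
Proposition~\ref{prop:upper}. Then $|z_0-y_0|\le3r$ and
\[
\mu'(y_0)-\mu(z_0)\le3Br+r\sum_{\tau\le t<T}\beta^{t-\tau}\le4Br.
\]
Now exchange the two models and let $r$ decrease to $\Omega_X(B\eps)$.

$(b)$ Take the objects constructed in the proof of Theorem~\ref{th:general} for
the horizon $2$, so that $r\ge\Omega_X(\eps)/2$. Put
$v(y,y'):=\langle d,y'-n\rangle$. Prolonged by the same rule, the path of
$\Gamma'$ from $\bar y$ has $s'_t=1/12$ for all $t\ge2$. Hence
$\mu'(\bar y)\ge\ell(B-1)/12$. If $|z_0-\bar y|\le\beta r/48$, then
by~\eqref{eq:true} every path of $\Gamma$ from $z_0$ has $s_1,s_2\le\beta/48$.
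Since $s_t\le1/12$ for all $t$,
\[
\mu(z_0)\le\frac{\ell\beta}{24}+\frac\ell{12}(B-1-\beta)
\le\mu'(\bar y)-\frac{\beta r}{48}.
\]
So the point $(\bar y,\mu'(\bar y))$ is at distance at least $\beta r/48$ from
$\hyp\mu$.
\end{proof}

\begin{remark}
For fixed $\beta<1$ and a common $1$-Lipschitz return, the worst-case distance
between the hypographs lies between $\frac\beta{96}\Omega_X(\eps)$ and
$4(1-\beta)^{-3/2}\Omega_X(\eps)$, for all $2\le T\le\infty$. Its order is
$\eps^{1/2}$ on an interval and $\eps^{1/3}$ on $\mathbb B^m$ for $m\ge2$. We do
not claim that the dependence on $\beta$ is optimal.
\end{remark}

\section{Conclusions}\label{sec:5}

For stationary constraints with nonempty values and closed convex graph on a
convex body, the shape of the state space decides how far the stability theorem
of Cotrina, Fierro and L\'opez can be improved. Their hypothesis on paths can be
dropped exactly on strictly convex bodies. At each fixed horizon $T\ge2$ the
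optimal uniform rate is $\Omega_X$, and in dimension at least two no body has a
better order than the cube root attained by the Euclidean ball.

For feasible paths, the joint dependence on the horizon and the perturbation
lies between $\Omega_X(N\eps)$ and $\Omega_X(T\eps)$ up to absolute constants.
The interval attains the first order, and balls of higher dimension attain the
second. We have not determined where a general strictly convex body falls within
this logarithmic range.

\end{document}
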